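# Adaptive Inference under Heterogeneous Partial Interference When Neighbors Are Comparable but Not Exchangeable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of direct and spillover effects usually assume that neighbors of the same type are exchangeable. We assume only that they can be ranked by influence, in a fixed but unknown order. We consider $M$ independent clusters with $n$ neighbors of $m$ types, bounded outcomes, unconfounded treatments, and treated fractions away from zero and one. The propensity is known or accurately estimated, and is at least $\underline p$ times a conditional logit whose log-odds are bounded and exchangeable within types.

We construct one confidence interval that is valid in finite samples. If exchangeability holds for some unknown refinement of the types, the number of clusters it needs is polynomial in $1/\underline p$ and the number of exposure levels. Under weak confounding and a known propensity, it then shrinks at the root-$M$ rate. In the worst case, for $\underline p\ge M^{-1/4}$ and $\log M\le cn$, its length is at most of order $m\log(n/\log M)/\sqrt{\log M}$. For equally sized types and any nondegenerate conditional logit of this kind, this rate (capped at one) is minimax, and a polynomial price for adaptation is unavoidable. Without the ranking, a valid interval needs exponentially many clusters to become short, even at an exchangeable truth.

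*Keywords:* Exchangeability, Spillover Effects, Exposure Mappings, Overlap, Adaptive Confidence Intervals, Minimax Rates

## 1 Introduction

Under partial interference, a unit with $n$ neighbors faces $2^n$ configurations of their treatments. The usual remedy is to assume that only the number of treated neighbors matters (Hudgens and Halloran, 2008). Qu, Xiong, Liu and Imbens (2021), henceforth QXLI, allow for heterogeneity by dividing neighbors into types and assuming exchangeability within each type.

QXLI show that the choice of types carries a tradeoff. A partition that is too coarse causes bias, and one that is too fine loses efficiency. They recommend selecting it by hypothesis tests. Their analysis keeps $n$ fixed, and it leaves two questions. How large is the price of robustness to heterogeneity? And can inference benefit from exchangeability when it holds, while remaining valid when it fails?

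We answer both questions for the kind of heterogeneity that motivates their paper, in which some neighbors simply matter more than others. We call neighbors *comparable* if there is a ranking under which moving a treatment to a higher-ranked neighbor of the same type never lowers the expected outcome. Exchangeability is the case of equality. Comparability involves no functional form, smoothness or rate of decay, and the ranking need not be known.

Table 1 summarizes the answer in the simplest case.

**Table 1: Number of clusters needed for an interval of small fixed length**

| Interval must be valid under | True interference | Clusters |
|---|---|---|
| comparability | exchangeable within boundedly many unknown types | $n^{\Theta(1)}$ |
| comparability | any comparable structure | $\exp\Theta(\log^2 n)$ |
| no restriction | even fully exchangeable | $\exp\Theta(n)$ |

*The table takes one observed type, bounded outcomes and an interior treated fraction. The propensity is known, and the exposure of interest has at least polynomially small probability. Given the exposure, treatment follows a conditional logit with bounded, exchangeable, nondegenerate log-odds. Each entry is a worst case over the listed truths.*

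The obstacle is overlap. When covariates affect who is treated, the observed arrangement of treatments and a random arrangement have nearly singular laws in a large cluster, even if their totals agree. Exact reweighting then has exponential variance. We show that overlap survives *up to order*: at polynomial cost, the data can be reweighted to a law that dominates the target and to another that is dominated by it. The two resulting means bracket the estimand under comparability, and both equal it under exchangeability.

**Related Works.** Tchetgen Tchetgen and VanderWeele (2012) and Park and Kang (2022) avoid exchangeability by weighting the full treatment vector, which incurs the last row of Table 1. Other approaches assume decay with distance (Leung, 2022) or low-order interactions (Cortez-Rodriguez et al., 2023), adapt to the radius of interference (Belloni et al., 2022), or bound the effect of a misspecified exposure mapping (Schröder et al., 2026). Gao et al. (2026) prove, in a design-based model, that exposure mappings cannot be tested without further restrictions.

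Manski (2013) and Choi (2017) use monotonicity in each treatment. That condition does not compare assignments with equal counts, which is our concern. Our ordering is the desirability relation of simple games (Isbell, 1958). That shape constraints can permit adaptive confidence intervals is known in regression (Dümbgen, 2003; Cai and Low, 2004). The closest probabilistic result is due to Mallein and Miłoś (2018), who show that a random walk stays above a frozen random walk with polynomially small probability. We need nonasymptotic negative moments for a pinned tube in an exchangeable environment, and obtain them by a different argument.

Section 2 gives the model, Section 3 the procedure, and Section 4 the main results. Section 5 concludes, and the appendices contain the proofs.

## 2 Model Setup

### 2.1 General Assumptions

Each cluster has a focal unit and $n$ neighbors, labeled in the same way in all clusters, for example by distance. Let $X$ be the covariates of the whole cluster, $Z_0$ the focal unit's treatment, $Z\in\{0,1\}^n$ the neighbors' treatments, and $Y=Y(Z_0,Z)$ the focal unit's outcome.

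**Assumption 1 (Sampling and Unconfoundedness).** The $M$ clusters are i.i.d. Potential outcomes lie in $[0,1]$, depend only on treatments in the same cluster, and are independent of $(Z_0,Z)$ given $X$.

As in QXLI, neighbors are divided into known subsets $\mathcal I=\{\mathcal I_1,\dots,\mathcal I_m\}$ of sizes $n_k$. Fix an own treatment $z_0$ and counts $\mathbf g=(g_1,\dots,g_m)$ with $g_k/n_k\in[\eta,1-\eta]$ for some $\eta>0$. Let $\Omega$ be the set of $z$ with these counts. For $z\in\Omega$, put
$$\mu(z,x)=\mathbb E[Y(z_0,z)\mid X=x],\qquad p(z\mid x)=P(Z_0=z_0,Z=z\mid X=x).$$

**Assumption 2 (Overlap).** For some $\underline p>0$, we have $p(z\mid x)\ge\underline p\,R_x(z)$ on $\Omega$, where $R_x(z)\propto\exp\{\sum_j\lambda_j(x)z_j\}$ is a probability on $\Omega$. Moreover $|\lambda_j|\le\Lambda$, and the law of $\lambda(X)$ is invariant under permutations within each $\mathcal I_k$.

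In a logistic model with a random intercept for each subset, or with contagion through the counts, $Z$ has a law of the form $R_x$ given the exposure $(z_0,\mathbf g)$. The inequality is then QXLI's overlap condition for that exposure. The invariance condition is additional. It allows cluster-level homophily, but in these models it rules out a systematic trend of take-up along the labels. Remark 2 shows that it cannot simply be dropped.

**Assumption 3 (Working Propensity).** The analyst has $\lambda$, $\underline p$, a number $\epsilon_0\le1$, and a function $\hat p$ with $|p/\hat p-1|\le\epsilon_0$ on $\Omega$ for all $x$.

These objects may come from an independent sample, on which we condition. A known propensity has $\epsilon_0=0$.

### 2.2 Conditional Comparability

A *ranking* $\sigma$ is a total order on each $\mathcal I_k$. Write $z^{ij}$ for $z$ with entries $i$ and $j$ exchanged. A function $f$ is *$\sigma$-monotone* if $f(z,x)\ge f(z^{ij},x)$ whenever $i$ precedes $j$, $z\in\Omega$, $z_i=1$ and $z_j=0$.

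**Assumption 4 (Conditional Comparability).** The function $\mu$ is $\sigma$-monotone for some unknown ranking $\sigma$.

QXLI's conditional exchangeability implies Assumption 4. So does any model $\mu=F(\sum_ja_j(x)z_j,x)$ with $F$ nondecreasing in its first argument and weights whose order within each subset does not depend on $x$. Sums and maxima of such models with a common order also qualify. Dependence on the counts is unrestricted.

Throughout, a *partition* $\Pi$ is a refinement of $\mathcal I$. We call $\mu$ *$\Pi$-exchangeable* if it depends on $z$ only through the counts in the blocks of $\Pi$. The number of exposure levels of $\Pi$ is $G_\Pi=\prod_{B\in\Pi}(1+|B|)$.

Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $(\eta,\Lambda)$.

## 3 Treatment Effect Estimation under Conditional Comparability

### 3.1 Estimands

Let $T$ be uniform on $\Omega$ and independent of $X$, and let $\bar z=\mathbb ET$. Write $\psi(f)=\mathbb Ef(T,X)$. Our estimand is
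$$\psi=\psi(\mu)=\mathbb E[Y(z_0,T)].$$
Under exchangeability, this is QXLI's mean potential outcome at $(z_0,\mathbf g)$. In general, it is the equally weighted aggregate in their analysis of the bias–variance tradeoff. Direct and spillover effects are differences of two such means. Our upper bounds carry over to them by a union bound. The lower bounds also carry over, because they perturb only one exposure.

Pooling all assignments in $\Omega$ is generally biased. For example, suppose $Z\sim R_X$ given the exposure, and let $\mu=z_1\mathbf 1\{R_x(z_1=1)>\bar z_1\}$. The bias is then $\mathbb E(R_X(z_1=1)-\bar z_1)_+$.

### 3.2 Estimators

**Step 1: Form tubes.** An index $\iota=(\sigma,\Pi,s)$ consists of a ranking, a partition and an integer $1\le s\le n$. For $t\in\Omega$, let $A^\pm_\iota(t)$ be the set of $z$ such that, in every block of $\Pi$, listed as $j_1,\dots,j_b$ in the order $\sigma$,
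$$0\le\pm\sum_{l\le i}(z_{j_l}-t_{j_l})\le\sqrt{\min(i,b-i)/s},\qquad i=1,\dots,b.$$
These $z$ have the same block counts as $t$. Each element of $A_\iota^+(t)$ arises from $t$ by moving treatments up the ranking, and each element of $A_\iota^-(t)$ by moving them down.

**Step 2: Form bracketing laws.** Let $e_j(x)=\operatorname{expit}(\lambda_j(x)+c_k(x))$ for $j\in\mathcal I_k$, where $c_k(x)$ makes these sum to $g_k$. For a rate $q\in(0,1]$, put $e_j^\circ=\bar z_j+(e_j-\bar z_j)/q$. Under the product law $P_{x,t}$, each entry $t_j$ is kept with probability $1-q$, and is otherwise redrawn from Bernoulli$(e_j^\circ)$.

The proof of Theorem 1 supplies a constant $q_0(\eta)$. We take $q=q_0$ if $\Lambda\le\Lambda_0:=\eta q_0$, which we call *weak confounding*, and $q=1$ otherwise. In both cases $0<e_j^\circ<1$. Define
$$Q^\pm_{\iota,x}(z)=\mathbb E\,P_{x,T}\big(z\mid A_\iota^\pm(T)\big),\qquad \theta_\iota^\pm(f)=\mathbb E\sum_zQ^\pm_{\iota,X}(z)f(z,X).$$
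By Step 1,
$$\theta_\iota^-(f)\le\psi(f)\le\theta^+_\iota(f)\ \text{ if $f$ is $\sigma$-monotone},\qquad \theta^\pm_\iota(f)=\psi(f)\ \text{ if $f$ is $\Pi$-exchangeable}.\tag{1}$$

**Step 3: Estimate the brackets.** Let $I=\mathbf 1\{Z_0=z_0,Z\in\Omega\}$ and $W_\iota^\pm=I\,Q^\pm_{\iota,X}(Z)/\hat p(Z\mid X)$. For a nonnegative cluster variable $\Xi$, we use the logarithmically smoothed mean (Catoni, 2012; Sakhi et al., 2024)
$$\mathbb S(\Xi)=M^{-1/2}\sum_{l=1}^M\log(1+\Xi_l/\sqrt M).$$
With $\Gamma=\log(6n^{2n+1}/\alpha)$ and $\epsilon_1=\epsilon_0+\Gamma/\sqrt M$, set
$$\underline\psi_\iota=\mathbb S(W_\iota^-Y)-\epsilon_1,\qquad \overline\psi_\iota=1-\mathbb S\big(W_\iota^+(1-Y)\big)+\epsilon_1.$$

**Step 4: Combine.** For $i,j$ in the same subset, let $\hat d_{ij}$ be the sample mean of
$$I\,\frac{\min\{R_X(Z),R_X(Z^{ij})\}}{\hat p(Z\mid X)}\,(Z_i-Z_j)\,Y.$$
Let $\epsilon_2=\epsilon_0+\underline p^{-1}\sqrt{8\Gamma/M}$. Let $\hat\Sigma$ contain the rankings with $\hat d_{ij}\ge-\epsilon_2$ whenever $i$ precedes $j$. We report
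$$\mathrm{CI}=\Big[\min_{\sigma\in\hat\Sigma}\max_{\Pi,s}\underline\psi_\iota,\ \ \max_{\sigma\in\hat\Sigma}\min_{\Pi,s}\overline\psi_\iota\Big]\cap[0,1],$$
or $[0,1]$ if this set or $\hat\Sigma$ is empty.

For a correct ranking, every partition gives valid bounds. This is why the procedure needs no specification test.

## 4 Main Results

We begin with the overlap bound on which the upper bounds rest. Define the cost of an index by
$$K_\iota=s\sum_{B\in\Pi}\log(1+|B|/s).$$

**Theorem 1 (Overlap up to Order).** *Under Assumption 2, there is $\gamma=\gamma(\eta,\Lambda)\in(0,1]$ such that, for every $\iota$,*
$$\mathbb E\sum_zQ^\pm_{\iota,X}(z)\bigg(\frac{Q^\pm_{\iota,X}(z)}{R_X(z)}\bigg)^{\gamma}\le\exp(CK_\iota).$$
*If $\Lambda\le\Lambda_0$, one can take $\gamma=1$.*

For one type, $\Pi=\mathcal I$ and $s=1$, the bound is $(1+n)^C$. The proof steers the partial sums of $z-T$ inside the tube with a logarithmic barrier. A tube of width $h$ costs about $h^{-2}$ in relative entropy per step, and these costs add up to order $K_\iota$.

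**Theorem 2 (Validity and Adaptation).** *Suppose Assumptions 1–4 hold. With probability at least $1-\alpha$, we have $\psi\in\mathrm{CI}$ and, for every $\Pi$ such that $\mu$ is $\Pi$-exchangeable,*
$$\operatorname{length}(\mathrm{CI})\le4\epsilon_0+\frac{4\Gamma}{\sqrt M}+\frac{G_\Pi^{\,C}}{(\underline p\sqrt M)^{\gamma}}.$$

The interval thus adapts to all of QXLI's candidate partitions at once. It needs no separation between types, so heterogeneity too small to detect does not harm coverage.

When no coarse partition is correct, we trade bias against variance through $s$. Narrowing the tube raises the cost $K_\iota$ and reduces the bias to at most $C\sqrt{K_\iota}/s$ (Lemma 2). The balance gives the rate
$$r=\min\bigg\{1,\ \frac{m\log(n/\log M)}{\sqrt{\log M}}\bigg\}.$$

**Theorem 3 (Worst-Case Length).** *Suppose Assumptions 1–4 hold with $\underline p\ge M^{-1/4}$ and $\epsilon_0\le M^{-1/4}$. Suppose also that $\alpha\ge1/M$ and $1\le\log M\le n/3$. Then, on the event of Theorem 2, $\operatorname{length}(\mathrm{CI})\le Cr$.*

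The next theorem holds for each fixed confounded design of conditional logit form. Its constants may also depend on $\nu$.

**Theorem 4 (Lower Bounds).** *Suppose all subsets have size $n/m\ge4$. Fix a law of $(X,Z_0,Z)$ under which $Z\sim R_X$ given $X$ and $I=1$. Let $\lambda$ be as in Assumption 2, with $\mathbb E(\lambda_i-\lambda_j)^2\ge\nu>0$ for distinct $i,j$ in the same subset. Under Assumption 1, the following hold even if this law is known, and (a) and (b) hold even if the ranking is known.*

*(a) There is $c_0>0$ such that, if $1\le\log M\le c_0n$, every estimator has $P(|\hat\psi-\psi|\ge cr)\ge0.45$ under some model satisfying Assumption 4.*

*(b) Suppose $M\le c\,G_{\mathcal I}^{\,c}$. Then every interval with coverage $0.9$ under Assumption 4 has length at least $c$, with probability at least $0.7$, when outcomes are binary and $\mu\equiv1/2$.*

*(c) If coverage is required without Assumption 4, the conclusion of (b) holds for all $M\le c\,e^{cn}$.*

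**Corollary 1 (Consistency Threshold).** *Consider sequences satisfying the conditions of Theorems 3 and 4(a), with $\eta,\Lambda,\nu$ fixed. Then $\psi$ can be estimated consistently, uniformly under comparability, if and only if $r\to0$. For fixed $m$, this is equivalent to $\log M/\log^2n\to\infty$.*

For sufficiency, use the midpoint of $\mathrm{CI}$ with $\alpha=1/M$.

**Remark 1 (Targeted Policies).** With $q=1$, Theorems 1 and 2 also hold, for some $\gamma>0$, when $T\in\Omega$ is drawn from a known covariate-dependent policy. Their proofs need only that the pairs $(\lambda_j(X),T_j)$ be exchangeable within subsets. The policy may be deterministic.

**Remark 2 (Take-up Aligned with Influence).** Suppose $\lambda_j=-\Lambda<0$ on the top half of each ranked subset and $\lambda_j=\Lambda$ on the bottom half. The proof of Theorem 4(c) then applies with $v$ equal to the indicator of the top halves, and its alternative is comparable. Thus exponentially many clusters can be necessary if the invariance condition in Assumption 2 is removed.

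## 5 Concluding Remarks

Under our conditions on the propensity, the equality in conditional exchangeability can be weakened to an inequality. One interval is then always valid, pays a polynomial price when a partition is correct, and attains the minimax rate under the conditions of Theorems 3 and 4.

The results concern sample complexity. We have not optimized constants, and we do not match the exponents in Theorem 2 and Theorem 4(b). The interval searches over all rankings and partitions, and we give no efficient algorithm for this search. Unknown rankings that vary with covariates are outside our model.

## References

Belloni, A., Fang, F., and Volfovsky, A. (2022). Neighborhood adaptive estimators for causal inference under network interference. arXiv:2212.03683.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.*, 32.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48.

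Choi, D. (2017). Estimation of monotone treatment effects in network experiments. *JASA*, 112.

Cortez-Rodriguez, M., Eichhorn, M., and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *J. Causal Inference*, 11.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9.

Efron, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.*, 36.

Gao, C., Harshaw, C., Sävje, F., and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *JASA*, 103.

Isbell, J. R. (1958). A class of simple games. *Duke Math. J.*, 25.

Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. *SIAM J. Comput.*, 18.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.*, 11.

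Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica*, 90.

Mallein, B. and Miłoś, P. (2018). Brownian motion and random walk above quenched random wall. arXiv:1507.08578.

Manski, C. F. (2013). Identification of treatment response with social interactions. *Econom. J.*, 16.

Park, C. and Kang, H. (2022). Efficient semiparametric estimation of network treatment effects under partial interference. *Biometrika*, 109.

Qu, Z., Xiong, R., Liu, J., and Imbens, G. (2021). Semiparametric estimation of treatment effects in observational studies with heterogeneous partial interference. arXiv:2107.12420.

Sakhi, O., Aouali, I., Alquier, P., and Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*.

Schröder, M., Oprescu, M., Feuerriegel, S., and Kallus, N. (2026). Causal inference on networks under misspecified exposure mappings: a partial identification framework. arXiv:2602.03459.

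Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36.

Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2012). On causal inference in the presence of interference. *Stat. Methods Med. Res.*, 21.

## Appendix A: Additional Results

We use two published facts about independent Bernoulli variables conditioned on their sum.

* **(F1)** The laws given sums $g$ and $g+1$ can be coupled so that the second vector is the first with one extra 1 (Efron, 1965, with Strassen, 1965).
* **(F2)** Each such law is negatively associated, as is any product of them (Joag-Dev and Proschan, 1983).

For such a product law, split a vector $v$ into its positive and negative parts. Cauchy–Schwarz, (F2) and Hoeffding's lemma give $\mathbb Ee^{\langle v,Z-\mathbb EZ\rangle}\le e^{\|v\|^2/4}$. Hence, for $y>0$,
$$P(\langle v,Z-\mathbb EZ\rangle\ge y)\le e^{-y^2/\|v\|^2}.\tag{2}$$

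We also use Hardy's inequality: the map from a finite sequence to its running averages has $\ell_2$ operator norm at most 2.

### A.1 Exchangeable Vectors

**Lemma 1.** *Let $\xi\in[-1,1]^n$ be exchangeable within subsets and sum to zero in each. Then $\mathbb Ee^{\langle v,\xi\rangle}\le e^{9\|v\|^2/2}$. For any matrix $H$ with $\|H\|_{\rm op}\le2$, we have $\mathbb Ee^{\|H\xi\|^2/144}\le e^{\|H\|_F^2/8}$.*

*Proof.* Condition on the unordered values in each subset, and reveal the entries in turn. In a subset labeled $1,\dots,b$, let $d_i$ be $\xi_i$ minus the average of $\xi_i,\dots,\xi_b$. These are martingale differences with conditional range at most 2. Also $d_b=0$ and $\xi_j=d_j-\sum_{i<j}d_i/(b-i)$. Thus
$$\sum_jv_j\xi_j=\sum_{i<b}d_i\Big(v_i-\frac1{b-i}\sum_{j>i}v_j\Big).$$
By Hardy's inequality, the coefficients have norm at most $3\|v\|$. Hoeffding's lemma gives the first claim.

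For the second, let $N$ be an independent standard normal vector. Then
$$\mathbb Ee^{\|H\xi\|^2/144}=\mathbb Ee^{\langle H^\top N,\xi\rangle/\sqrt{72}}\le\mathbb Ee^{\|H^\top N\|^2/16}=\det(\mathrm{Id}-HH^\top/8)^{-1/2}\le e^{\|H\|_F^2/8}.\qquad\square$$

### A.2 Bias of a Narrow Tube

**Lemma 2.** *If $f\in[0,1]$ is $\sigma$-monotone and $\iota=(\sigma,\mathcal I,s)$, then $|\theta_\iota^\pm(f)-\psi(f)|\le C\sqrt{K_\iota}/s$.*

*Proof.* Fix $x$. We bound $\mathbb E\max_{z\in A_\iota^+(T)}f(z)-\mathbb Ef(T)$. The lower tube is handled by applying this bound to $1-f(1-z)$.

Label a subset $1,\dots,b$ by rank. For each $\ell\ge0$ with $4^\ell s\le b/2$, define $J_\ell$ by $J_0=[1,s]$ and $J_\ell=(4^{\ell-1}s,4^\ell s]$. Let $J'_\ell$ be its mirror image at the other end. These intervals are disjoint.

Form $T'$ from $T$ by treating $2^{\ell+1}$ random untreated units in each $J_\ell$, and untreating $2^{\ell+1}$ random treated units in each $J'_\ell$. When this is feasible, the partial sums of $T'-T$ are nonnegative. They are at least $2^{\ell+1}$ wherever $4^\ell s\le\min(i,b-i)<4^{\ell+1}s$. Where $\min(i,b-i)<s$, the tube allows only the value zero. Hence $f(T')\ge\max_{A_\iota^+(T)}f$. When the move is infeasible, put $f(T')=1$.

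Given their counts in all these intervals, both $T$ and $T'$ are uniform. So $\mathbb Ef(T')-\mathbb Ef(T)$ is at most the total variation distance between the count vector and its shift. This is at most their Hellinger distance $\mathsf H$, where $\mathsf H^2=\sum(\sqrt P-\sqrt{P'})^2$.

First shift a single pair $(J,J')$ by one unit. Let $u=|J|$, let $\beta$ be the treated fraction of the subset, and let $P(k,k')$ be the joint law of the two counts. With $P'(k,k')=P(k+1,k'-1)$,
$$P(k,k')\,(u-k)k'=P'(k,k')\,(k+1)(u-k'+1).$$
The two multipliers differ by $(u+1)(k'-k-1)$. Put $y=1+|k-\beta u|+|k'-\beta u|$. If $y\le\eta u/2$, the first multiplier is at least $\eta^2u^2/4$, so $|P-P'|\le C(P+P')y/u$. For larger $y$ this inequality is trivial. Each count has variance at most $u/4$, and so
$$\sum(\sqrt P-\sqrt{P'})^2\le\frac C{u^2}\sum(P+P')y^2\le\frac Cu.$$

The shift preserves the total of each pair, and given these totals the pairs are independent. Squared Hellinger distance is subadditive over products. By the triangle inequality, a shift by $w$ units has Hellinger distance at most $w$ times that of a unit shift. Therefore
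$$\mathsf H^2\le C\sum_{\text{subsets}}\sum_\ell\frac{4^{\ell+1}}{|J_\ell|}\le\frac Cs\sum_{k=1}^m\log(1+n_k/s)=\frac{CK_\iota}{s^2}.\qquad\square$$

### A.3 Nearly Correct Rankings

Write $\|f\|_R=\mathbb E\sum_zR_X(z)|f(z,X)|$, and let $\delta_{ij}$ be this norm of $\mu(z,x)-\mu(z^{ij},x)$.

**Lemma 3.** *Let $\mu$ be $\sigma$-monotone. Suppose $\delta_{ij}\le\epsilon$ for every pair ordered differently by $\sigma$ and $\sigma'$. Then some $\tilde\mu\in[0,1]$ is monotone for both rankings and satisfies $\|\mu-\tilde\mu\|_R\le n^C\epsilon$.*

*Proof.* Label each subset by $\sigma$, and take $i<j<l$. Fix $x$ and all other coordinates. The values of $\mu$ are nonincreasing along $100,010,001$ and along $110,101,011$. In each chain, the swap $(i,l)$ joins the endpoints, and the other two swaps are the two steps. The three probabilities in a chain agree up to a factor $e^{2\Lambda}$. Hence, for some $C_1\ge1$,
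$$C_1^{-1}(\delta_{ij}+\delta_{jl})\le\delta_{il}\le C_1(\delta_{ij}+\delta_{jl}).\tag{3}$$

Cut each subset between $u$ and $u+1$ whenever no inverted pair has $i\le u<j$. Call the resulting partition $\Pi$. The two rankings agree on units in different blocks. Within a block, two uses of the left inequality in (3) give $\delta_{u,u+1}\le C_1^2\epsilon$. Bisection with the right inequality then gives, for all $i,j$ in one block,
$$\delta_{ij}\le(2C_1)^{\lceil\log_2n\rceil}C_1^2\epsilon\le n^C\epsilon.$$

Let $\tilde\mu$ be the $R_x$-conditional mean of $\mu$ given the $\Pi$-counts. Swaps within a block leave it unchanged. Given the counts, blocks are independent. By (F1), moving one count to an earlier block can therefore be coupled with moving one treatment to that block, which does not lower $\mu$. So $\tilde\mu$ is monotone for both rankings.

For the norm, we use the complementary-path idea of Jerrum and Sinclair (1989). Draw $Z\sim R_X$, and let $Z'$ be an independent copy given $X$ and the $\Pi$-counts. Then $\|\mu-\tilde\mu\|_R\le\mathbb E|\mu(Z,X)-\mu(Z',X)|$.

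Condition also on $Z+Z'$. The product $R_x(z)R_x(z')$ depends only on $z+z'$. So $Z$ treats a uniformly random half of the disagreement set in each block, independently across blocks. Move from $Z$ to $Z'$ block by block, each time swapping a uniformly chosen uncorrected 1 with a uniformly chosen uncorrected 0. By symmetry, every intermediate vector has the same conditional law as $Z$.

There are at most $n$ steps. Each contributes at most the sum of $\delta_{ij}$ over pairs in a common block, which proves the bound. $\square$

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Exchanging the roles of treated and untreated units, it suffices to consider $A^+=A_\iota^+$. Write $K=K_\iota$, and note that $K\ge\sum_B\log(1+|B|)\ge\sum_k\log(1+n_k)$.

We have $e_j^\circ\in[\eta_1,1-\eta_1]$ for some $\eta_1>0$. If $q=1$, this holds with $\eta_1=\eta_1(\eta,\Lambda)$. If $\Lambda\le\eta q$, it holds with $\eta_1=\eta/2$, because $|e_j-\bar z_j|\le\Lambda/2$. In this proof, constants depend only on $\eta_1$ and not on $q$.

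**Step 1: Reduction to a tube probability.** Draw $t$ with independent Bernoulli$(\bar z_j)$ entries, and then draw $z\sim P_{x,t}$. The entries of $z$ are independent Bernoulli$(e_j)$, and $R_x$ is this law conditioned on $\Omega$. The event $t\in\Omega$ has probability at least $\prod_k(1+n_k)^{-1}\ge e^{-K}$, and on it $t$ is uniform. So $\mathbb EP_{x,T}(z)\le e^KR_x(z)$ on $\Omega$.

By Hölder's inequality,
$$Q^+_{\iota,x}(z)^{1+\gamma}\le\big(\mathbb EP_{x,T}(z)\big)^\gamma\ \mathbb E\,\frac{P_{x,T}(z)\mathbf 1\{z\in A^+(T)\}}{P_{x,T}(A^+(T))^{1+\gamma}}.$$
The quantity in the theorem is thus at most $e^{K}\,\mathbb E[P_{X,T}(A^+(T))^{-\gamma}]$. Moreover, any law $\tilde P$ supported on $A^+(T)$ satisfies
$$-\log P_{X,T}(A^+(T))\le\mathrm{KL}(\tilde P\,\|\,P_{X,T}).\tag{4}$$

**Step 2: A controlled walk.** Fix $(X,T)$. We build $\tilde P$ one block at a time. Label a block $1,\dots,b$ by rank, and set
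$$D_i=\sum_{l\le i}(z_l-T_l),\qquad a_i=\sum_{l\le i}T_l,\qquad h_i=\sqrt{1+q\min(a_i,a_b-a_i)/s}-1.$$
Since $h_i\le\sqrt{\min(i,b-i)/s}$, it suffices to keep $0\le D_i\le h_i$. Put $\chi_i=(1+h_{i-1})^{-2}$. Then $|h_i-h_{i-1}|\le qT_i\sqrt{\chi_i}$.

Let $\kappa=16/\eta_1$. For a state $(D,h)$, define $u=D+\kappa$, $v=h-D+\kappa$, and
$$\Phi=\log\frac{(u+v)^2}{uv},\qquad\phi=\frac1v-\frac1u,\qquad\rho=\frac1u+\frac1v.$$
Let $\phi_i,\rho_i$ be the values before step $i$. There are two kinds of step.

* If $D_{i-1}>h_i$, the step is *forced*. Then $T_i=1$ and $D_{i-1}\ge1$. We set $z_i=0$, which keeps the walk in $[0,h_i]$.
* Otherwise, propose $T_i$ with probability $1-q$, and a Bernoulli$(e_i^\circ-12\phi_i)$ draw with probability $q$. This is well defined because $|\phi_i|\le1/\kappa$. A proposal that would leave $[0,h_i]$ is *blocked* and replaced by $T_i$.

Under $P_{X,T}$, the event $z_i\ne T_i$ has probability in $[q\eta_1,q(1-\eta_1)]$. The relative entropy of a step is therefore bounded as follows.

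* If neither value is excluded, the $\chi^2$ bound gives $Cq\rho_i^2$.
* If a change is blocked, the bound is $q/\eta_1\le Cq\rho_i^2$, since then $\min(u,v)<\kappa+1$.
* If the step is forced, the bound is $\log(1/(q\eta_1))$.

Let $S=\tilde{\mathbb E}\sum\rho_i^2$, summing over all blocks, and let $F$ be the expected number of forced steps. With $\ell_q=1+\log(1/q)$,
$$\mathrm{KL}(\tilde P\,\|\,P_{X,T})\le C\ell_q\,(qS+F).\tag{5}$$

**Step 3: Drift of the barrier.** Let $\xi_i=e_i^\circ-T_i$, and let $\Delta$ denote increments at step $i$. Use $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, and $|2/(u+v)-1/v|\le\rho$. These give
$$\begin{aligned}\Delta\Phi&\le\phi_i\Delta D+\rho_i|\Delta h|+2\rho_i^2\{(\Delta D)^2+(\Delta h)^2\}\\&\le\phi_i\Delta D+2\rho_i^2(\Delta D)^2+q(3\rho_i^2+\chi_i).\end{aligned}\tag{6}$$
Also $\rho_i^2-\phi_i^2=4\rho_i/(u+v)\le\rho_i^2/2+8\chi_i$, so that $\phi_i^2\ge\rho_i^2/2-8\chi_i$.

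At an unforced step, the proposed increment has mean $q(\xi_i-12\phi_i)$, and it is nonzero with probability at most $q$. We check the effect of blocking on $\phi_i\Delta D$.

* A blocked decrease has $D_{i-1}=0$, so $\phi_i\le0$ and blocking does not raise $\phi_i\Delta D$.
* A blocked increase with $D_{i-1}\ge1$ has $v<\kappa+1\le u$, so $\phi_i>0$ and the same is true.
* A blocked increase with $D_{i-1}=0$ has $h_{i-1}<1$, so $|\phi_i|\le1/4\le\chi_i$.

Thus the conditional mean of $\Delta\Phi$ is at most
$$q(\phi_i\xi_i-12\phi_i^2+5\rho_i^2+2\chi_i)\le q(\phi_i\xi_i-\rho_i^2+98\chi_i).$$

At a forced step, $\Delta D=-1$ and $v<\kappa+1\le u$, so $\phi_i>0$. Since $q\xi_i\ge-(1-\eta_1)$, inequality (6) gives
$$\Delta\Phi\le q(\phi_i\xi_i-\rho_i^2+\chi_i)-(\eta_1\phi_i-6\rho_i^2).$$
If $D_{i-1}\ge3\kappa+4$, then $u\ge4v$, and the last bracket is at least $(12-10)/(\kappa v)\ge\kappa^{-2}$. Otherwise it is at least $-1$.

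A forced step occurs only when $h$ falls below the integer $D_{i-1}$. Since $h$ is unimodal, each block has at most $3\kappa+4$ forced steps with $D_{i-1}<3\kappa+4$. Finally, $\Phi=\log4$ at both ends of every block, and there are at most $CK$ blocks. Summing the increments yields
$$qS+\kappa^{-2}F\le q\sum\bar\phi_i\xi_i+98q\sum\chi_i+CK,\qquad\bar\phi_i=\tilde{\mathbb E}\phi_i.\tag{7}$$

**Step 4: Averaging over $(X,T)$.** Condition on the unordered list of pairs $(e_j^\circ,T_j)$ in each block, and reveal the pairs in order. Then $\bar\phi_i$ is predictable. By exchangeability, the conditional mean of $\xi_i$ is the average $\xi_i^{\rightarrow}$ of $\xi_i,\dots,\xi_b$. Hoeffding's lemma gives $\mathbb Ee^{V_1/2}\le1$ for
$$V_1=\sum\big\{\bar\phi_i(\xi_i-\xi_i^{\rightarrow})-\bar\phi_i^2/4\big\}.$$

Let $\xi_i^{\leftarrow}$ be the average of $\xi_1,\dots,\xi_i$. Put $V_2=\sum(\xi_i^{\rightarrow})^2$ and $V_3=\sum(\xi_i^{\leftarrow})^2$. Each has the form $\|H\xi\|^2$, with $\|H\|_{\rm op}\le2$ and $\|H\|_F^2=\sum_B\sum_{i\le|B|}1/i\le CK$. The vector $\xi$ sums to zero in each subset, so Lemma 1 gives $\mathbb Ee^{V_2/144}\le e^{CK}$, and likewise for $V_3$.

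Since $\sum\bar\phi_i^2\le S$, we have $\sum\bar\phi_i\xi_i\le V_1+V_2+S/2$.

Next, $a_i\ge\eta_1i/2$ unless $\xi_i^{\leftarrow}>\eta_1/2$. Similarly, $a_b-a_{i-1}\ge\eta_1(b-i+1)/2$ unless $\xi_i^{\rightarrow}>\eta_1/2$. Using $\chi_i\le1$ at the exceptional indices,
$$q\sum\chi_i\le2\sum_B\sum_{i=0}^{|B|}\frac q{1+q\eta_1i/(2s)}+Cq(V_2+V_3)\le CK+Cq(V_2+V_3).$$
Combining these bounds with (4), (5) and (7),
$$-\log P_{X,T}(A^+(T))\le C_2\ell_q\big\{K+q\,((V_1)_++V_2+V_3)\big\}.$$
If $\gamma\le1$ and $\gamma C_2\,q\ell_q\le1/432$, Hölder's inequality with three factors gives $\mathbb E[P_{X,T}(A^+(T))^{-\gamma}]\le e^{C\ell_qK}$.

For $q=1$, this holds with a small $\gamma>0$. For $\eta_1=\eta/2$, choose $q_0(\eta)$ so small that it holds with $\gamma=1$. $\square$

### B.2 Proof of Theorem 2

For $\Xi\ge0$, we have $\mathbb E(1+\Xi/\sqrt M)\le\exp(\mathbb E\Xi/\sqrt M)$. Also $(1+y)^{-1}\le1-y+y^{1+\gamma}$ for $y\ge0$. Apply Markov's inequality to $\prod_l(1+\Xi_l/\sqrt M)^{\pm1}$. With probability at least $1-2e^{-\Gamma}$,
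$$\mathbb E\Xi-M^{-\gamma/2}\mathbb E\Xi^{1+\gamma}-\Gamma/\sqrt M\le\mathbb S(\Xi)\le\mathbb E\Xi+\Gamma/\sqrt M.$$

By Assumptions 1 and 3, the means of $W_\iota^-Y$ and $W_\iota^+(1-Y)$ are within $\epsilon_0$ of $\theta_\iota^-(\mu)$ and $1-\theta_\iota^+(\mu)$. Since $\hat p\ge p/2\ge\underline pR_x/2$, Theorem 1 gives $\mathbb E(W_\iota^\pm)^{1+\gamma}\le\underline p^{-\gamma}e^{CK_\iota}$.

The summands of $\hat d_{ij}$ are bounded by $2/\underline p$ in absolute value. Their mean is within $\epsilon_0$ of
$$d_{ij}=\mathbb E\sum_{z:\,z_i=1,\,z_j=0}\min\{R_X(z),R_X(z^{ij})\}\,\{\mu(z,X)-\mu(z^{ij},X)\}.$$
By Hoeffding's inequality, $|\hat d_{ij}-d_{ij}|\le\epsilon_2$ with probability at least $1-2e^{-\Gamma}$.

There are at most $n^{2n+1}$ indices and $n^2$ pairs. So with probability at least $1-\alpha$, all the bounds on $\hat d_{ij}$ hold and, for every $\iota$,
$$\theta_\iota^-(\mu)-\underline\psi_\iota\ \text{ and }\ \overline\psi_\iota-\theta_\iota^+(\mu)\ \text{ lie in }\ \big[0,\ 2\epsilon_1+(\underline p\sqrt M)^{-\gamma}e^{CK_\iota}\big].\tag{8}$$

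We work on this event. A correct ranking has $d_{ij}\ge0$ whenever $i$ precedes $j$, so it belongs to $\hat\Sigma$. Coverage follows from (1) and (8).

Now let $\mu$ be $\Pi$-exchangeable. For every ranking $\sigma'$, correct or not, the index $\iota=(\sigma',\Pi,1)$ has $\theta_\iota^\pm(\mu)=\psi$ and $K_\iota=\log G_\Pi$. By (8), each endpoint of $\mathrm{CI}$ is within $2\epsilon_1+(\underline p\sqrt M)^{-\gamma}G_\Pi^C$ of $\psi$. $\square$

### B.3 Proof of Theorem 3

Let $\omega=\log M$ and $L=\log(n/\omega)\ge1$. Fix a small constant $c_1<1$. If $r\ge c_1$, the claim is trivial. Otherwise $mL<c_1\sqrt\omega$, and $s=\lfloor c_1\omega/(mL)\rfloor$ lies in $[1,n]$. By concavity, any index with this $s$ and $\Pi=\mathcal I$ has cost
$$K\le ms\log\Big(1+\frac n{ms}\Big)\le\frac{c_1\omega}L\log\Big(1+\frac{2Le^L}{c_1}\Big)\le c_1\omega\Big(2+\log\frac3{c_1}\Big).$$
Choose $c_1$ so that the factors $e^{CK}$ in Theorem 1 and (8) are at most $M^{\gamma/16}$. The bound in Lemma 2 is then at most $Cr$. Also $\log n=L+\log\omega\le2\sqrt\omega$, so every term of the form $n^CM^{-c}$ is at most $C/\sqrt\omega\le Cr$.

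Let $\sigma$ be a correct ranking and let $\sigma'\in\hat\Sigma$. Suppose $i$ precedes $j$ in $\sigma$ but not in $\sigma'$. Then
$$\tfrac12e^{-2\Lambda}\delta_{ij}\le d_{ij}=-d_{ji}\le2\epsilon_2\le n^CM^{-1/4}.$$
Lemma 3 gives a function $\tilde\mu$, monotone for both rankings, with $\|\mu-\tilde\mu\|_R\le n^CM^{-1/4}$.

Let $\iota=(\sigma,\mathcal I,s)$ and $\iota'=(\sigma',\mathcal I,s)$. For either index, split according to whether $Q^\pm/R\le M^{1/8}$, and apply Theorem 1 with Markov's inequality:
$$|\theta^\pm(\mu)-\theta^\pm(\tilde\mu)|\le M^{1/8}\|\mu-\tilde\mu\|_R+M^{-\gamma/8}e^{CK}\le Cr.$$
By this bound and Lemma 2, consecutive terms of
$$\theta^\pm_{\iota'}(\mu),\quad\theta^\pm_{\iota'}(\tilde\mu),\quad\psi(\tilde\mu),\quad\theta^+_\iota(\tilde\mu),\quad\theta^+_\iota(\mu),\quad\psi$$
differ by at most $Cr$. The upper limit in (8) is also at most $Cr$. So $\underline\psi_{\iota'}$ and $\overline\psi_{\iota'}$ are within $Cr$ of $\psi$ for every $\sigma'\in\hat\Sigma$. $\square$

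### B.4 Proof of Theorem 4

Let $b=n/m$, and label each subset by a fixed ranking.

**Step 1: Separating the data from the target.** Put $\pi_j=R_X(z_j=1)$ and $\zeta_j=\pi_j-\bar z_j$. Within a subset, $R_X(z_i=1,z_j=0)=e^{\lambda_i-\lambda_j}R_X(z_i=0,z_j=1)$. So the ratios $\pi_i/\pi_j$ and $(1-\pi_i)/(1-\pi_j)$ are at most $e^{2\Lambda}$, and hence $\pi_j\in[c,1-c]$. By (F2),
$$|\pi_i-\pi_j|=|e^{\lambda_i-\lambda_j}-1|\,R_X(z_i=0,z_j=1)\ge c\,|\lambda_i-\lambda_j|\,(1-\pi_i)\pi_j.$$
The vector $\zeta$ is exchangeable within subsets and sums to zero in each. It follows that $\mathbb E\zeta_j^2\ge c$.

For a set $J$ inside one subset with $|J|\le b/2$, let $\zeta_J=|J|^{-1/2}\sum_{j\in J}\zeta_j$. Then
$$\mathbb E\zeta_J=0,\qquad\mathbb E\zeta_J^2=\frac{b-|J|}{b-1}\mathbb E\zeta_j^2\ge c,\qquad\mathbb E\zeta_J^4\le C,$$
where the last bound follows from Lemma 1. Hölder's inequality gives $\mathbb E(\zeta_J)_-=\frac12\mathbb E|\zeta_J|\ge c$.

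Let $\mathcal J$ be a family of $N$ such sets. By the Paley–Zygmund inequality, there is $c_*>0$ such that $\mathcal X_0=\{x:\sum_{J}(\zeta_J)_-\ge3c_*N\}$ has probability at least $c$. Define
$$v(x)=\sum_{J\in\mathcal J}\mathbf 1\{\zeta_J<0\}\,|J|^{-1/2}\mathbf 1_J,\qquad V(z,x)=\langle v(x),z-\bar z\rangle.$$
The statistic $V$ has mean $-\sum_J(\zeta_J)_-$ under $R_x$, and mean zero under the uniform law. All families below have $\|v\|^2\le3N$. So for $x\in\mathcal X_0$, inequality (2) gives
$$R_x(V>-2c_*N)\le e^{-c_*^2N/3},\qquad P(V(T,x)<-c_*N)\le e^{-c_*^2N/3}.\tag{9}$$

We compare Bernoulli outcomes with means $\mu_0\le\mu_1$ that differ only where $x\in\mathcal X_0$ and $V>-2c_*N$. Outcomes at all other exposures have the same law in both models. If
$$Me^{-c_*^2N/3}\le0.1,\tag{10}$$
the two samples are within total variation distance $0.1$.

**Step 2: Parts (b) and (c).** Take $\mu_0=\frac12$ and $\mu_1=\frac12+\frac12\mathbf 1\{x\in\mathcal X_0,\,V>-2c_*N\}$. Under (10), inequality (9) gives $\psi(\mu_1)-\psi(\mu_0)\ge c$. An interval valid for both models contains both values with $\mu_0$-probability at least $0.7$.

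For (c), let $\mathcal J$ be all singletons, so that $N=n$.

For (b), take in each subset the initial segments of lengths $4^\ell$, for $0\le\ell<\lfloor\log_4b\rfloor$. Then $v$ is nonincreasing in rank, so $\mu_1$ is monotone. Also $\|v\|^2\le m\sum_{\ell,\ell'}2^{-|\ell-\ell'|}\le3N$, and $N\ge c\log G_{\mathcal I}$.

In both cases the stated bound on $M$ implies (10).

**Step 3: Part (a).** Fix an integer $1\le s\le b/4$. Starting from the top of each subset, lay down $s$ consecutive intervals of length $4^\ell$ for each $\ell=0,\dots,\lfloor\log_4(b/s)\rfloor-1$. This gives $N=ms\lfloor\log_4(b/s)\rfloor$ disjoint intervals.

For $j\in J$, let $a_j$ be the sum of $|J'|^{-1/2}$ over $J'=J$ and all later intervals in the subset. Put $a_j=0$ on leftover units. At the end of $J$, the vector $a$ drops by $|J|^{-1/2}$, while $v$ rises by at most that amount. So both $a$ and $a+v$ are nonincreasing in rank. At level $\ell$ we have $a_j\le2s2^{-\ell}$, and therefore $\|a\|^2\le4s^2N$.

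Let $U=\langle a,z-\bar z\rangle$, and let $F(y)$ be $\frac12+y/(16s\sqrt N)$ clipped to $[0,1]$. Put $\mu_0=F(U)$, and
$$\mu_1=F\big(\max\{U,\ U+V+2c_*N\}\big)\ \text{ on }\mathcal X_0,\qquad\mu_1=\mu_0\ \text{ elsewhere}.$$
Both functions are monotone, and they differ only where Step 1 allows.

By (2), $|U(T)|\le4s\sqrt N$ with probability at least $1-2e^{-4}$. Together with (9) and (10), this gives
$$\psi(\mu_1)-\psi(\mu_0)\ge c\min\{1,\sqrt N/s\}.$$
By Le Cam's two-point argument, any estimator errs by at least half this gap, with probability at least $0.45$, under one of the two models.

It remains to choose $s$. Let $\omega=\log M$ and $L=\log(n/\omega)$. Take $C_3\ge3$ so large that $N\ge C_3\omega/3$ implies (10). Take $c_0$ so small that $L\ge2C_3$, and set $s=\lceil C_3\omega/(mL)\rceil$.

* Suppose $C_3\omega\ge mL$. Then $s\le2C_3\omega/(mL)$, so $b/s\ge e^L$ and $\lfloor\log_4(b/s)\rfloor\ge L/2$. Hence $N\ge C_3\omega/2$ and $\sqrt N/s\ge c\,mL/\sqrt\omega$.
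* Otherwise $s=1$ and $m>m_0:=C_3\omega/L$. The map $m\mapsto m\log(n/m)$ is increasing on $(0,n/4]$, and $n/m_0\ge e^L$. Hence $N\ge\frac13m\log(n/m)\ge\frac13m_0L=C_3\omega/3$, and $\sqrt N/s\ge1$.

In both cases (10) holds and the gap is at least $cr$. $\square$
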